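\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\G}{{\cal G}}
\newcommand{\EE}{{\sf E}}

\begin{document}

\title{The relation between index and energy for anisotropic Gaussian fields on large-dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bray and Dean found that the energy and the index of the critical points of a high-dimensional isotropic Gaussian field increase together. We prove that this law does not extend to general stationary Gaussian fields. The typical energy density at a fraction $\alpha$ of unstable directions can approximate any continuous function of $\alpha$ that is odd about $1/2$ and is non-positive below an absolute threshold $\alpha_0<1/2$. On a bounded range of energy densities, the typical value of $\alpha-1/2$ can approximate any continuous odd function, up to a positive factor that may be small but is independent of the dimension. Thus typical saddles can lie extensively below typical minima, and lowering the energy can make critical points less stable.
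\end{abstract}
\maketitle

Random Gaussian fields are the standard model of a rugged energy landscape, and much of their appeal comes from one picture: the lower a critical point lies, the fewer unstable directions it has. Such a trend is seen in simulations of glass formers \cite{num}. Bray and Dean \cite{bd}, building on Fyodorov's count of all critical points \cite{fyod}, derived it for isotropic Gaussian fields in high dimension, and their monotone curve has become a guide to the loss surfaces of neural networks \cite{dauphin}. Counts by energy and index have since been obtained with a confining potential \cite{fw}, on the sphere \cite{aba}, for fields with isotropic increments \cite{az}, and exactly in finite dimension \cite{cs,kmi}. They carry over to linear images of isotropic fields \cite{linear}, but they all rest on rotational invariance. Without it, the numbers of minima and of all critical points have been computed for elastic manifolds \cite{bbm} and for superpositions of plane waves \cite{waves}. To our knowledge it has not been decided whether the monotone relation holds for every stationary Gaussian field. In this Letter we show that it does not, and that the relation can be {\em prescribed almost at will}.

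By a {\em field} we mean a smooth, centered, stationary Gaussian field $\phi$ on some $\mathbb R^d$ whose gradient has a non-singular covariance matrix $\Lambda_\phi$. A critical point has an energy $E$, the value of $\phi$, an index $k$, the number of negative eigenvalues of the Hessian, and a signature $S=d-2k$. The {\em flat measure} is the probability law of $(k,E)$ proportional to the mean number of critical points per unit volume. Our examples, which we call {\em landscapes}, are sums of independent copies of one field,
\begin{equation}
\Phi({\bf x}_1,\dots,{\bf x}_M)=\sum_{a=1}^M\phi_a({\bf x}_a),\qquad {\bf x}_a\in\mathbb R^d,\qquad N=Md\to\infty ,
\label{land}
\end{equation}
as in the independent-subsystem picture of a liquid \cite{cells}. The typical energy at index $\alpha$ is $\epsilon_*(\alpha)$ if, whenever $k_N/N\to\alpha$ and the flat measure is conditioned on $k=k_N$, any fixed deviation of $E/N$ from $\epsilon_*(\alpha)$ has probability exponentially small in $N$. The typical index $\alpha_*(\epsilon)$ is defined in the same way by conditioning on $E=E_N$, with $E_N/N\to\epsilon$.

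For the isotropic covariance $Nf(({\bf x-y})^2/2N)$, Ref.~\cite{bd} gives $\epsilon_*=f'(0)\overline\lambda/f''(0)$. Here $\overline\lambda$ is the center of a semicircle of radius $2\sqrt{f''(0)}$ with mass $\alpha$ on the negative axis. This curve is increasing, and $\alpha_*(\epsilon)$ is non-decreasing. For any field, the symmetry $\phi\to-\phi$ makes both curves odd about $(\alpha,\epsilon)=(1/2,0)$. Little else survives.

\medskip\noindent{\em Theorem 1.} There is an absolute constant $\tau_0\in(0,1)$ with the following property. Let $F$ be continuous and odd on $[-1,1]$, with $F\ge0$ on $[\tau_0,1]$, and let $\eta>0$. Then there is a landscape with
\begin{equation}
|\epsilon_*(\alpha)-F(2\alpha-1)|<\eta\qquad\text{for all }0\le\alpha\le1 .
\end{equation}
Its variance is $N$ times a constant that depends on $F$ and $\eta$.

\medskip\noindent{\em Theorem 2.} Let $F$ be any continuous odd function on an interval $[-B,B]$, and let $\eta>0$. Then there are a constant $c>0$ and a landscape of variance $N$ with
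\begin{equation}
\left|\alpha_*(\epsilon)-\tfrac12-cF(\epsilon)\right|<c\,\eta\qquad\text{for all }|\epsilon|\le B .
\end{equation}

\medskip
The idea is to treat the Hessian as an electrical network with Gaussian conductances. The biases that select the index and the energy act as inputs, to which small networks respond nonlinearly. The law of large numbers makes each response deterministic, so that it can be fed into the next network. In this way we synthesize a given function.

We start from the Kac-Rice formula \cite{aw}. The mean number of critical points of a field in a volume $V$, with index $k$ and energy in a set ${\cal E}$, is
\begin{equation}
\frac{V}{\sqrt{\det(2\pi\Lambda_\phi)}}\,\big\langle|\det\nabla^2\phi|\,;\ {\rm ind}\,\nabla^2\phi=k,\ \phi\in{\cal E}\big\rangle .
\label{kr}
\end{equation}
Everything is evaluated at the origin, and $\langle X;{\cal A}\rangle$ is the Gaussian average of $X$ times the indicator of ${\cal A}$. For $|\tau|\le1$ put $[x]=|x|+\tau x$, and for a symmetric matrix with eigenvalues $\lambda_i$ and index $k$ put
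\begin{equation}
w(H)=\prod_i[\lambda_i]=|\det H|\,(1+\tau)^{d-k}(1-\tau)^k .
\end{equation}
Let $\overline E_\phi(\tau,\beta)$ and $\overline S_\phi(\tau,\beta)$ be the mean energy and signature when the flat measure is reweighted by $(1+\tau)^{d-k}(1-\tau)^ke^{-\beta E}$. At $\tau=1$ only minima are counted. Since $\langle\phi\nabla^2\phi\rangle=-\Lambda_\phi$, the factor $e^{-\beta\phi}$ shifts the Hessian by $\beta\Lambda_\phi$:
\begin{equation}
\langle w(\nabla^2\phi)e^{-\beta\phi}\rangle=e^{\beta^2\langle\phi^2\rangle/2}\langle w(H)\rangle,\qquad H=\nabla^2\phi+\beta\Lambda_\phi .
\end{equation}
Writing $\langle X\rangle_H=\langle w(H)X\rangle/\langle w(H)\rangle$, we obtain
\begin{equation}
\overline S_\phi=\langle S(H)\rangle_H,\qquad
\overline E_\phi=-\beta\langle\phi^2\rangle-\langle\Tr\Lambda_\phi H^{-1}\rangle_H .
\label{means}
\end{equation}

The following remarks justify this formula and the similar averages below. The support of $\nabla^2\phi$ is a linear space containing the positive definite matrix $\Lambda_\phi$. Hence, after any constant symmetric matrix is added, the Hessian and its principal blocks are almost surely invertible, and they are definite of either sign with positive probability. The function $w$ is locally Lipschitz, and the entries of its gradient $w(H)H^{-1}$ are bounded by $2^d$ times the absolute values of the cofactors. By dominated convergence we may differentiate $\langle w(H)\rangle$ under the average, and all our averages are jointly continuous in their parameters.

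Theorem 1 will follow from an exact description of the curves $\overline E_\phi(\tau,0)$. Let $U$ be the set of $\tau\in[0,1]$ at which some field, in some dimension, has $\overline E_\phi(\tau,0)>0$.

\medskip\noindent{\em Theorem 3.} As $\phi$ ranges over all fields in all dimensions, the uniform closure of the functions $-\overline E_\phi(\cdot,0)$ on $[0,1]$ is
\begin{equation}
\{F\in C[0,1]:\ F(0)=0,\ F\ge0\text{ outside }U\}.
\label{closure}
\end{equation}
Moreover $(0,\tau_0)\subset U\subset(0,1)$ for some $\tau_0\in(0,1)$.

\medskip
We now set up the networks. An {\em element} $K$ consists of a field $\chi$ on some $\mathbb R^d$ and an arbitrary positive semidefinite matrix $\Lambda$. Its last coordinate is called the terminal. Put $H=\nabla^2\chi+\beta\Lambda$, and let $A$ be $H$ without its last row and column, with $\det A=w(A)=1$ if $d=1$. The conductance and resistance of $K$ are $s=\det H/\det A$ and $r=1/s=(H^{-1})_{dd}$. Determinants multiply and indices add under Schur complementation, a fact often used for networks with signed weights \cite{signed}. Therefore
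\begin{equation}
w(H)=w(A)\,[s].
\label{schur}
\end{equation}
We define $\langle\cdot\rangle_A$ with the weight $w(A)$, and set
\begin{equation}
Y_K=\langle s\rangle_A,\qquad G_K=\langle r\rangle_H .
\end{equation}
For continuous $\Psi$ of at most linear growth, $\langle\Psi(s)\rangle_A$ and $\langle\Psi(r)\rangle_H$ are continuous in $(\tau,\beta)$, because the integrands are bounded by a multiple of $|\det A|+|\det H|$. By Dini's theorem, $s$ under $\langle\cdot\rangle_A$ and $r$ under $\langle\cdot\rangle_H$ are then uniformly integrable on compact parameter sets. On such sets the law of large numbers holds for them in $L^1$, uniformly in the parameters.

Every element is the limit of true fields. Let $\xi$ be an independent isotropic field with covariance $e^{-({\bf x-y})^2/2}$, and put
\begin{equation}
\phi_\delta({\bf x})=\delta^2\chi({\bf x}/\delta)+\delta^{-1}\xi(\delta\Lambda^{1/2}{\bf x}).
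\label{real}
\end{equation}
Its Hessian is $\nabla^2\chi+\delta\Lambda^{1/2}\nabla^2\xi\,\Lambda^{1/2}$, and its gradient covariance is $\Lambda+\delta^2\Lambda_\chi$. By Eq.~(\ref{means}) and continuity, as $\delta\to0$,
\begin{equation}
\overline S_{\phi_\delta}\to\langle S(H)\rangle_H,\qquad
\overline E_{\phi_\delta}+\beta\langle\phi_\delta^2\rangle\to-\langle\Tr\Lambda H^{-1}\rangle_H ,
\label{reallim}
\end{equation}
uniformly on compact parameter sets.

Independent elements can be joined in two ways, the matrices $\Lambda$ being combined in the same way as the Hessians. In {\em parallel}, the field is $\chi_1({\bf x}_1,u)+\chi_2({\bf x}_2,u)$ with terminal $u$. Then $A=A_1\oplus A_2$ and $s=s_1+s_2$, and the summands are independent under $\langle\cdot\rangle_A$. In {\em series}, the field is $\chi_1({\bf x}_1,u_1)+\chi_2({\bf x}_2,u-u_1)$ with terminal $u$. Then $H$ is congruent to $H_1\oplus H_2$ by a matrix of determinant $\pm1$ and $r=r_1+r_2$, and the summands are independent under $\langle\cdot\rangle_H$. We may also {\em scale} an element by multiplying $\chi$ and $\Lambda$, and hence $s$, by a positive constant. Let $\zeta$ be the process on the line with covariance $\frac13e^{-(x-y)^2/2}$. A {\em link} is the element $(\zeta,0)$. Its conductance $g$ is a standard normal variable, whose density we denote by $\gamma$.

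We work on one of two parameter intervals. On the {\em index line}, $\beta=0$ and $0\le\tau\le1$. On the {\em energy line}, $\tau=0$ and $0\le\beta\le B+1$. On either line, let $\Y$ be the set of continuous functions $y$ for which there are elements $K_n$ with
\begin{equation}
\langle|s_n-y|\rangle_A\to0\quad\text{uniformly on the line}.
\label{defY}
\end{equation}
These are the conductances that can be made deterministic. Parallel connection and scaling show that $\Y$ is a convex cone, and it is closed under uniform limits. It contains every $Y_K$: take $n$ copies of $K$ in parallel, each scaled by $1/n$. If $\Psi$ is jointly continuous in $s$ and the parameter, with at most linear growth in $s$, then Eq.~(\ref{defY}) implies
\begin{equation}
\langle\Psi(s_n)\rangle_A\to\Psi(y)\quad\text{uniformly},
\label{subst}
\end{equation}
since $|\Psi(s)-\Psi(y)|\le\eta+C_\eta|s-y|$ for every $\eta>0$.

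The nonlinearity comes from putting an element $K$ in series with a link. The new conductance is $sg/(s+g)$, and the new block $A$ has weight $w(A)[s+g]$. Averaging over $g$ with $\langle g\sgn(s+g)\rangle=2\gamma(s)$ gives
\begin{equation}
Y_{\rm new}=\frac{\langle2s\gamma(s)\rangle_A}{\langle\psi_\tau(s)\rangle_A},\qquad
\psi_\tau(y)=\langle|y+g|\rangle+\tau y>0 .
\label{gate}
\end{equation}
By Eq.~(\ref{subst}), on either line,
\begin{equation}
y\in\Y\ \Longrightarrow\ I_\tau(y)\in\Y,\qquad I_\tau(y)=\frac{2y\gamma(y)}{\psi_\tau(y)} .
\label{I}
\end{equation}

Consider first the index line. Apply Eq.~(\ref{gate}) with $K$ equal to two links in series, so that $s=g_1g_2/(g_1+g_2)$ and $w(A)=[g_1+g_2]$. Terms that are odd under $(g_1,g_2)\to(-g_1,-g_2)$ drop out, as does $\tau^2\langle g_1g_2\rangle$. This leaves
\begin{equation}
Y_{\rm new}=\tau\,\frac{2\langle g_1g_2\gamma(s)\rangle}{\langle|g_1+g_2|\psi_0(s)\rangle}.
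\label{seed}
\end{equation}
The coefficient is positive, because at fixed $|g_1|$ and $|g_2|$ the value of $|s|$ is smaller when the signs agree. Thus $\tau\in\Y$. We use this to show that, for every continuous $q\ge0$ on $[0,1]$,
\begin{equation}
\text{there are uniformly bounded }y_L\in\Y,\ y_L\ge0,\text{ with }y_L\to q\text{ locally uniformly on }(0,1].
\label{bumps}
\end{equation}
For $y\ge0$ we have $2\gamma(0)\le\psi_\tau(y)\le1+2y$. Hence $0\le I_\tau(y)\le ye^{-y^2/2}$, and $C(\tau)=\int I_\tau(e^t)\,dt$ is continuous and positive. The function $z_L(\tau)=I_\tau(L\tau)$ is in $\Y$, and the same bounds give $L^{-2}\ln z_L\to-\tau^2/2$ as $L\to\infty$, locally uniformly on $(0,1]$. Choose a continuous $\omega\ge0$ of compact support with $\omega(\tau^2/2)=q(\tau)/C(\tau)$, and put
\begin{equation}
y_L(\tau)=\int\omega\!\left(\frac t{L^2}\right)I_\tau\big(e^tz_L(\tau)\big)\,dt
=\int\omega\!\left(\frac{t-\ln z_L(\tau)}{L^2}\right)I_\tau(e^t)\,dt ,
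\end{equation}
the second form being valid for $\tau>0$. The first form is a uniform limit of Riemann sums, so $y_L\in\Y$ by Eq.~(\ref{I}). The second form gives the uniform bound and, by dominated convergence, the limit $\omega(\tau^2/2)C(\tau)=q(\tau)$.

We next convert conductances into energies. Let $\G$ be the uniform closure of the functions $G_K$ on the index line. Series connection and scaling show that it is a convex cone. Its members vanish at $\tau=0$ by symmetry, and a link has $G=\sqrt{\pi/2}\,\tau$.

The cone $\G$ is exactly the closure considered in Theorem 3. Indeed, $G_K$ does not depend on $\Lambda$ when $\beta=0$. Taking $\Lambda$ to be the projection on the terminal in Eq.~(\ref{reallim}) then gives $-\overline E_{\phi_\delta}\to G_K$. Conversely, write $\Lambda_\phi=\sum_i\ell_i\ell_i^T$ with $\ell_i\neq0$. By Eq.~(\ref{means}), $-\overline E_\phi=\sum_i\langle\ell_i^TH^{-1}\ell_i\rangle_H$. The $i$th term is $G_K$ for the field $\phi$, written in linear coordinates with terminal $\ell_i\cdot{\bf x}$.

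For an element $K$ and a vector $\ell$, put $H_y=H+y\ell\ell^T$ and
\begin{equation}
D(y)=\langle w(H_y)\rangle>0,\qquad T(y)=\langle w(H_y)(H_y^{-1})_{dd}\rangle .
\end{equation}
These functions are continuous in $(y,\tau)$. They grow at most linearly, since the minors of $H_y$ are affine in $y$. Attach a second element $K'$ along $\ell$ by forming $\chi({\bf x})+\chi'({\bf x}',\ell\cdot{\bf x})$, keeping the terminal of $K$. Eliminating ${\bf x}'$ produces the factor $w(A')$ and the Schur complement $H_{s'}$. The new element therefore has $G=\langle T(s')\rangle_{A'}/\langle D(s')\rangle_{A'}$, and Eq.~(\ref{subst}) gives
\begin{equation}
y\in\Y\ \Longrightarrow\ T(y)/D(y)\in\G .
\label{attach}
\end{equation}

The main property of $\G$ is the familiar rule for shunting a resistor. For continuous $q$,
\begin{equation}
\rho\in\G,\quad q\ge0,\quad\rho q\ge0\ \Longrightarrow\ \frac{\rho}{1+\rho q}\in\G .
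\label{shunt}
\end{equation}
To prove it, take $y_L$ from Eq.~(\ref{bumps}). As $\rho(0)=0$ and the $y_L$ are bounded, $\rho y_L\to\rho q$ uniformly on all of $[0,1]$. Since $\G$ is closed, it suffices to show that $\rho/(1+\rho y)\in\G$ when $\rho=G_K$, $y\in\Y$, $y\ge0$ and $\rho y\ge-1/2$.

Put $n$ copies of $K$ in series, each scaled by $n$, so that $r=(r_1+\dots+r_n)/n$ and $\langle r\rangle_H=\rho$. Take $\ell$ to be the terminal direction. By Eq.~(\ref{schur}), $D(x)=\langle w(A)[s+x]\rangle$ and $T(x)=D'(x)=\langle w(A)(\sgn(s+x)+\tau)\rangle$. When $s<0$ and $\tau<1$ we have $w(A)=w(H)|r|/(1-\tau)$. So for $0\le x\le y(\tau)$,
\begin{equation}
0\le\frac{T(x)}{D(0)}-\rho=\frac{2\langle|r|\,;\,xr<-1\rangle_H}{1-\tau}
\le\frac{2\langle|r_1|\,;\,r_1<0,\ xr<-1\rangle_H}{1-\tau}
=\frac{2\langle w(A_1)\,\pi_n(r_1)\,;\,r_1<0\rangle}{\langle w(H_1)\rangle}.
\label{error}
\end{equation}
The second inequality bounds $|r|$ by the mean of the negative parts of the $r_i$ and uses exchangeability. In the last expression $A_1,H_1$ belong to $K$, and $\pi_n(r_1)$ is the probability under $\langle\cdot\rangle_H$ that $xr<-1$, given $r_1$.

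Since $x\rho\ge-1/2$ and $x$ is bounded, the law of large numbers gives $\pi_n(r_1)\to0$ for each $r_1$, uniformly in $x$ and $\tau$. Also $w(A_1)$ is at most a fixed multiple of $|\det A_1|$, and $\langle w(H_1)\rangle$ is bounded below. The right side of Eq.~(\ref{error}) thus tends to zero uniformly. Hence $T(x)/D(0)\to\rho$ uniformly, and this includes $\tau=1$ by continuity. Integrating in $x$ gives $D(y)/D(0)\to1+\rho y$. Equation~(\ref{attach}) now yields Eq.~(\ref{shunt}).

Two consequences follow. First, let $F\ge0$ be continuous with $F(0)=0$, and take $\rho=b\tau$ and $q=1/(F+\eta)$. Then $\rho/(1+\rho q)$ lies between $0$ and $F+\eta$, and as $b\to\infty$ it tends to $F+\eta$ uniformly on $\{F\ge\eta\}$. It is eventually within $\eta$ of $F$ everywhere, so $F\in\G$. Second, for any $\rho\in\G$ take $q=b\max(\rho,0)$. Then $\rho/(1+\rho q)$ is within $1/(2\sqrt b)$ of $\min(\rho,0)$, so $\min(\rho,0)\in\G$.

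Now let $F$ belong to the set (\ref{closure}). The compact set $\{F\le-\eta\}$ lies in $U$, so it is covered by finitely many sets $\{\rho_i<0\}$ with $\rho_i\in\G$. For large $b$, the non-positive function $\rho=b\sum_i\min(\rho_i,0)\in\G$ is below $F$ on this compact set. Then $\max(F,\rho)=\rho+\max(F-\rho,0)$ belongs to $\G$ and is within $\eta$ of $F$. Thus $\G$ contains the set (\ref{closure}), and the reverse inclusion follows from the definition of $U$. We have $0\notin U$ by symmetry. We have $1\notin U$ by Eq.~(\ref{means}), because only positive definite $H$ contribute at $\tau=1$.

To finish the proof of Theorem 3 we need an element that responds with the wrong sign. A ring of four links is enough. It consists of two branches in parallel, each made of two links in series, with resistances
\begin{equation}
R=X_1+X_2,\qquad R'=\lambda X_3+\kappa X_4,\qquad X_i=1/g_i .
\end{equation}
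We claim that $\lambda,\kappa>0$ can be chosen so that
\begin{equation}
\langle g_4\sgn s\rangle_A<0\qquad\text{at }\tau=\beta=0 .
\label{invert}
\end{equation}

Let $\EE$ denote the average in which the $g_i$ are independent with density $\frac12|g|e^{-g^2/2}$. Here $s=1/R+1/R'$, and $|\det A|$ is proportional to $|g_1g_2g_3g_4RR'|$. The left side of Eq.~(\ref{invert}) is therefore a positive multiple of
\begin{equation}
\EE[g_4RR'\sgn(R+R')]=\EE[g_4h(R')],\qquad h(x)=x\,\EE[\,|R|\,;\,|R|>|x|\,],
\end{equation}
where we used the symmetry of $R$. Each $X_i$ has density $\frac12|x|^{-3}e^{-1/2x^2}$. Hence $R$ has a continuous density of order $(1+|x|)^{-3}$, and $h'$ is bounded and continuous. Since $\EE g_4=0$, it follows that $\kappa^{-1}\EE[g_4h(R')]\to\EE h'(\lambda X_3)=J'(\lambda)$ as $\kappa\to0$, where
\begin{equation}
J(\lambda)=\EE[g_3h(\lambda X_3)]=\lambda\,\EE\big[|R|e^{-\lambda^2/2R^2}\big]
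=\frac{\pi\lambda}2\big\langle|g_1+g_2|e^{-\lambda^2/2R^2}\big\rangle .
\end{equation}

It remains to show that $J$ decreases somewhere. Put $g_{1,2}=\varrho\cos(\vartheta\mp\pi/4)$. By symmetry we may restrict to $0<\vartheta<\pi/2$ and write $\sqrt2\cos\vartheta=e^v$. Then $g_1+g_2=\varrho e^v$ and $1/R=\varrho\sinh v$. Integrating over $\varrho$ and setting $t=\sinh v$ gives, for a constant $C>0$,
\begin{equation}
J(\lambda)=C\int\frac{\lambda\,p(t)\,dt}{(1+\lambda^2t^2)^{3/2}},\qquad
p(\sinh v)=\frac{e^{2v}}{\cosh v\,\sqrt{2-e^{2v}}},
\end{equation}
with $p=0$ where $e^{2v}\ge2$. The function $p$ is integrable, and $p(t)=1+3t+6t^2+O(|t|^3)$ on $|t|\le1/4$. The kernel is even and has total mass $2$. The region $|t|>1/4$ and the cubic remainder each contribute $O(\lambda^{-2})$, so
\begin{equation}
J(\lambda)/C=2+12\,\frac{\ln\lambda}{\lambda^2}+O(\lambda^{-2})\qquad(\lambda\to\infty).
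\end{equation}
Thus $J$ approaches its limit from above, and $J'(\lambda)<0$ for some $\lambda$. Taking $\kappa$ small proves Eq.~(\ref{invert}).

Apply Eq.~(\ref{attach}) to this ring, with $\ell\cdot{\bf x}$ the argument of the fourth link. Adding $y$ to the conductance $g_4/\kappa$ amounts to multiplying the Gaussian density by $e^{\kappa yg_4-\kappa^2y^2/2}$. So $T/D$ is smooth in $(y,\tau)$ and vanishes at the origin, and by Eq.~(\ref{invert}) its $y$-derivative there is negative. With $y=L\tau\in\Y$ and $L$ large, we obtain a member of $\G$ with negative slope at $\tau=0$. It is negative on some interval $(0,\tau_0)$, which is therefore contained in $U$. This completes the proof of Theorem 3.

We turn to the energy line, where the ring removes the sign restriction altogether. The element $(\zeta,1)$ has $Y=\beta$, so $\beta\in\Y$. Since $\sgn s=\int_0^\infty2s\gamma(\mu s)\,d\mu$, Eq.~(\ref{invert}) and Fubini's theorem give a $\mu>0$ with $\langle g_4s\gamma(\mu s)\rangle_A<0$. Scale the ring by $\mu$ and put it in series with a link. Choose $\Lambda$ to be the positive multiple of $\ell\ell^T$ that shifts $g_4$ by $a\beta$. By Eq.~(\ref{gate}), the resulting element has $Y=\Upsilon(a\beta)$, where $\Upsilon$ is smooth, $\Upsilon(0)=0$ and $\Upsilon'(0)<0$. Dividing by $a$ and letting $a\to0$ shows that $-\beta\in\Y$.

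The closed linear space $\Y\cap(-\Y)$ thus contains $\beta$. By Eq.~(\ref{I}) it is preserved by the odd function $I_0(y)=y-y^3+O(y^5)$. We can now generate polynomials, as in the approximation theory of neural networks \cite{leshno}. Along with $y$, the space contains
\begin{equation}
y^3=\lim_{a\to0}\frac{ay-I_0(ay)}{a^3}\qquad\text{and}\qquad
6\beta^2y=(y+\beta)^3+(y-\beta)^3-2y^3 .
\end{equation}
It therefore contains all odd polynomials. By the Weierstrass theorem, every continuous function on the energy line that vanishes at $\beta=0$ belongs to $\Y$, and is in particular a uniform limit of functions $Y_K$.

To convert a conductance into an index, put an element $K$ of dimension $d_K$ in parallel with a chain of $n$ links in series, each scaled by $n/b$. The chain has resistance $R_n=(b/n)\sum_iX_i$. The full Hessian has absolute determinant proportional to $|\det A|\,|1+sR_n|\prod_i|g_i|$, where $A$ and $s$ belong to $K$. Its signature differs from $\sum_i\sgn g_i$ by at most $d_K+1$, because eliminating $A$ leaves a rank-one perturbation of the Hessian of the chain. Up to this error, the mean signature is
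\begin{equation}
\frac{n\,\EE\langle\,|1+sR_n|\sgn X_1\rangle_A}{\EE\langle|1+sR_n|\rangle_A}.
\label{readout}
\end{equation}

As $n\to\infty$ we have $\EE|R_n|\to0$, so the denominator tends to $1$. In the numerator, average first over the sign of $X_1$. The result is bounded by $b|sX_1|$. It equals $bs|X_1|$ whenever $1+sR_n>0$ for both signs of $X_1$, an event whose probability tends to $1$ uniformly in $\beta$. By uniform integrability, the ratio (\ref{readout}) converges uniformly to $b'Y_K$, where $b'=b\,\EE|X_1|=b\sqrt{\pi/2}$.

Extend the function $F$ of Theorem 2 to a continuous odd function on $[-B-1,B+1]$. Choosing first $K$, then $b$ and then $n$, we obtain an element with
\begin{equation}
|\langle S(H)\rangle_H-b'F(\beta)|<b'\eta/2\qquad(\tau=0,\ |\beta|\le B+1).
\label{sig}
\end{equation}
Negative $\beta$ are covered by symmetry.

We can now assemble the landscapes. Given a field $\phi^0$ on $\mathbb R^{d_0}$, add $m\ge d_0$ coordinates carrying independent copies of $\zeta$:
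\begin{equation}
\phi({\bf x},{\bf z})=\phi^0({\bf x})+m^{-2}\sum_{i=1}^m\zeta_i(z_i),\qquad d=d_0+m .
\label{pad}
\end{equation}
If $\phi$ is such a field, or a positive multiple of one, then the landscape (\ref{land}) has
\begin{align}
\epsilon_*(\alpha)&=\overline E_\phi(\tau,0)/d,&&\text{where }\ \overline S_\phi(\tau,0)/d=1-2\alpha,\label{typE}\\
1-2\alpha_*(\epsilon)&=\overline S_\phi(0,\beta)/d,&&\text{where }\ \overline E_\phi(0,\beta)/d=\epsilon .\label{typS}
\end{align}
This is the usual equivalence of ensembles, which we verify. By Eq.~(\ref{kr}), under the flat measure or any of its reweightings, $(k,E)$ is a sum of $M$ independent identically distributed terms with all exponential moments. Fixed deviations of $k/N$ or $E/N$ from their means are thus exponentially unlikely.

For Eq.~(\ref{typE}), note that the index of one term takes each value $0,\dots,d$ with positive probability, since $\phi^0$ has both minima and maxima and $m\ge d_0$. The function $\overline S_\phi(\tau,0)$ increases strictly from $-d$ to $d$, so $\tau$ is well defined. Let $0<\alpha<1$. The reweighting by $\tau$ does not alter the law conditioned on $k=k_N$. There is an empirical distribution of the $M$ indices which has total $k_N$ and is within $o(1)$ of their reweighted law. By Stirling's formula, the event $k=k_N$ then has reweighted probability $e^{-o(N)}$, and conditioning on it preserves exponential concentration. If $\alpha=0$, all but $o(M)$ terms are minima. Given all the indices the energies are independent, each with one of $d+1$ fixed laws, so Chernoff's bound gives Eq.~(\ref{typE}) with $\tau=1$. The case $\alpha=1$ is symmetric.

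For Eq.~(\ref{typS}), note that $\zeta(0)$ is not a function of $\zeta''(0)$. So $E$ contains a Gaussian part, of variance proportional to $M$, that is independent of the Hessian. In particular $\overline E_\phi(0,\beta)$ is a decreasing bijection of $\mathbb R$. Choose $\beta_N\to\beta$ so that the reweighted mean of $E$ is $E_N$. Chebyshev's inequality, applied to the rest of $E$, shows that the density of $E$ at $E_N$ is at least $C^{-1}M^{-1/2}$. Its density restricted to any event concerning $k$ is at most $CM^{-1/2}$ times the probability of that event. Conditioning on $E=E_N$ therefore preserves the exponential concentration of $k/N$.

For Theorem 1, use Theorem 3 and symmetry to choose $\phi^0$ with $|\overline E_{\phi^0}(\tau,0)+F(\tau)|<\eta/2$ on $[-1,1]$. Build the landscape from $d$ times the field (\ref{pad}). At $\beta=0$, each added coordinate of (\ref{pad}) has mean signature $\tau$ and mean energy $O(m^{-2})$. Equation~(\ref{typE}) gives, uniformly in $\alpha$,
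\begin{equation}
1-2\alpha=\tau+O(1/m),\qquad\epsilon_*(\alpha)=\overline E_{\phi^0}(\tau,0)+O(1/m).
\end{equation}
Since $F$ is odd and uniformly continuous, Theorem 1 follows for large $m$.

For Theorem 2, let $\phi^0$ be the field (\ref{real}) for the element in Eq.~(\ref{sig}). Choose $\delta\sim m^{-1/2}$ so that the field (\ref{pad}) has variance exactly $d$. At $\tau=0$ and $|\beta|\le B+1$, each added coordinate has mean signature and mean energy $O(m^{-2})$. By Eq.~(\ref{reallim}), as $m\to\infty$,
\begin{equation}
\overline E_\phi(0,\beta)/d=-\beta+O(1/m),\qquad\overline S_\phi(0,\beta)=\langle S(H)\rangle_H+o(1),
\end{equation}
uniformly in this range. For large $m$, Eqs.~(\ref{sig}) and (\ref{typS}) give Theorem 2 with $c=b'/2d$.

Let us draw some consequences. The simplest of our networks is a long chain shunted by many chains of three links. It corresponds to $\rho=\tau$ and $y=L\tau$, and it gives, to any accuracy,
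\begin{equation}
\epsilon_*(\alpha)=-\frac{1-2\alpha}{1+L(1-2\alpha)^2}.
\end{equation}
For large $L$ the minima lie at $-1/(1+L)$, while the saddles with $1-2\alpha=L^{-1/2}$ lie much lower, at $-1/(2\sqrt L)$. Equation~(\ref{means}) explains why. The depth of a critical point measures its mean compliance $H^{-1}$ in the directions that carry the energy, and demanding more stability stiffens the shunt. Theorem 1 also allows the curve to oscillate any finite number of times. It even allows critical points with somewhat fewer than $N/2$ unstable directions to lie above the mean of the field. Theorem 2 with $F(\epsilon)=-\epsilon$ reverses the isotropic trend across a prescribed range of energies.

A linear change of coordinates leaves the flat measure unchanged, so we may take $\Lambda_\phi$ to be the identity. The variance and the correlation between the field and its Hessian then have exactly the isotropic form. Of the correlators used in Ref.~\cite{bd}, only that of the Hessian with itself is different. It follows that the shape of a measured index-energy curve below the mean energy, such as the linear law found at small $\alpha$ in glass formers \cite{num}, cannot by itself rule out stationary Gaussian statistics. Nor can a monotone curve for a loss surface \cite{dauphin} be inferred from stationarity, Gaussianity and high dimension alone.

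Two points remain open. We have not determined the set $U$. The sign condition in Theorem 1 is necessary at $\tau=1$, since minima have negative mean energy in every field, but we do not know whether it is necessary anywhere in $[\tau_0,1)$. Also, we give no bound on $d$. The effects are extensive, but at unit variance per coordinate their amplitude depends on $F$ and $\eta$ and may be very small.

To conclude, the monotone relation of Bray and Dean cannot be extended from isotropic to all stationary Gaussian fields. Subject to the reflection symmetry and up to scale, the typical index on a bounded range of energies can have any continuous shape, to any accuracy. The same is true of the typical energy as a function of the index, provided it has the natural sign outside a fixed interval around $\alpha=1/2$.

\end{document}
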